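# Exactness of an integral penalty function for subanalytic semi-infinite programs without constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin, Loxton, Teo, Wu and Yu proved that a penalty function with two exponents $\alpha$ and $\beta$ is exact for semi-infinite programs on a box under three regularity assumptions. That is, local solutions of the penalty problem with bounded penalty values solve the original problem locally once the penalty parameter is large. We remove all three assumptions for continuously differentiable subanalytic constraints on full-dimensional compact subanalytic index sets of any dimension, provided that $\alpha/\beta$ exceeds a threshold depending only on the constraints. The proof rests on a Łojasiewicz gradient inequality for the integrated constraint violation, which need not be subanalytic. For convex polynomial constraints indexed by intervals, of degree at most $D$ in the $n$ decision variables and at most $d$ in the index, the sharp threshold is $(2d+1)d^{n-1}D^n-1$. For continuously differentiable constraints with $m$-dimensional convex index sets, the Mangasarian–Fromovitz condition alone gives the sharp threshold $m+1$. A variant of the penalty function with no exponents to choose is exact in all these cases.

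*Keywords:* Exact penalty function, Semi-infinite programming, Łojasiewicz inequality, Subanalytic function, Error bound

## 1. Introduction

We study the semi-infinite program

$$
\begin{aligned}
\text{minimize}\quad & f(x)\\
\text{subject to}\quad & \varphi_i(x,\omega)\le 0,\quad \omega\in\Omega_i,\quad i\in\mathcal C,\\
& g_i(x)\le 0,\quad i\in\mathcal I,\\
& h_i(x)=0,\quad i\in\mathcal E,\\
& x\in\mathcal X=[a_1,b_1]\times\dots\times[a_n,b_n],
\end{aligned}
$$

called Problem (P). The sets $\mathcal C,\mathcal I,\mathcal E$ are finite and $a_j<b_j$. Each $\Omega_i\subset\mathbb R^m$ is compact and full-dimensional, meaning that it is the closure of its nonempty interior. All functions are continuously differentiable near $\mathcal X$ or $\mathcal X\times\Omega_i$, and the feasible set $\mathcal S$ is nonempty.

Teo and Goh [21] measured the violation of a continuous constraint by integrating its squared positive part. With $t_+=\max\{t,0\}$, this leads to

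$$
G(x)=\sum_{i\in\mathcal E}h_i(x)^2+\sum_{i\in\mathcal I}g_i(x)_+^2+\sum_{i\in\mathcal C}\int_{\Omega_i}\varphi_i(x,\omega)_+^2\,d\omega .
$$

Building on Huyer and Neumaier [14] and Yu et al. [23], Lin et al. [17] proposed the penalty function

$$
F_\sigma(x,\epsilon)=
\begin{cases}
f(x)+\epsilon^{-\alpha}G(x)+\sigma\epsilon^\beta, & 0<\epsilon\le\bar\epsilon,\\
f(x), & \epsilon=0,\ G(x)=0,\\
\infty, & \epsilon=0,\ G(x)>0.
\end{cases}
\tag{1}
$$

Their main result [17, Theorem 4] treats interval index sets and $1\le\beta\le\alpha$. It concerns local minimizers $(x^k,\epsilon^k)$ of $F_{\sigma_k}$ with $\sigma_k\to\infty$ and bounded penalty values. The conclusion is that $x^k$ solves Problem (P) locally for large $k$, provided that every limit point $x^*$ satisfies the following conditions.

**(A1)** The gradients $\nabla h_i(x^*)$, $i\in\mathcal E$, are linearly independent.

**(A2)** Some vector $p$ is orthogonal to these gradients and satisfies $p^\top\nabla g_i(x^*)<0$ if $g_i(x^*)=0$, $p^\top\nabla_x\varphi_i(x^*,\omega)<0$ if $\varphi_i(x^*,\omega)=0$, $p_j>0$ if $x_j^*=a_j$, and $p_j<0$ if $x_j^*=b_j$.

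**(A3)** There is a constant $C$ such that $\max_{\omega\in\Omega_i}\varphi_i(x,\omega)_+^2\le C\int_{\Omega_i}\varphi_i(x,\omega)_+^2\,d\omega$ for all $i\in\mathcal C$ and all $x\in\mathcal X$ near $x^*$.

By compactness, this form of (A2) is equivalent at feasible points to the form in [17]. The result has two limitations:

(i) Condition (A3) rules out violations that concentrate near an isolated active index. It fails in one of the test problems of [17], and so does exactness for the exponents used there (Example 2).

(ii) Conditions (A1) and (A2), which form the Mangasarian–Fromovitz condition, exclude degenerate problems, even linear ones.

The difficulty behind (i) is familiar for integral penalties; see Conn and Gould [8]. Yang, Chen and Zhou [22] compared several lower-order penalties and derived optimality conditions from their exactness. Dolgopolik reduced functions such as (1) to nonsmooth penalties [11], developed general exactness conditions [10], and related the exactness of $L^p$ penalties to multipliers with densities [12]. Bigi and Tomassini [2] recently proved exactness for a penalty based on the maximum violation, again under a constraint qualification.

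As for (ii), Hölder error bounds give exactness at *global* solutions for finitely many subanalytic constraints [19]. An error bound does not by itself exclude infeasible *local* minimizers. For this one needs a gradient inequality. Such inequalities are known for subanalytic functions [3] and, with explicit exponents, for certain suprema of polynomials [16]. However, $G$ need not be subanalytic even when the data are polynomial. It is a polynomial in subanalytic functions and their logarithms [6, 7]. Kurdyka's theorem [15] therefore applies, but it does not give the power-type inequality that (1) requires. In fact, that inequality is false for general functions of this form (Example 4).

We prove that the power-type inequality nevertheless holds for $G$, using the nonnegativity of the integrands. Thus, for subanalytic constraints and large $\alpha/\beta$, the conclusion of [17, Theorem 4] holds without (A1), (A2) or (A3). We also give explicit thresholds for $\alpha/\beta$ in three classes of problems, two of them sharp. Section 3 states these results, Section 4 proves the main theorem, and Section 5 establishes sharpness.

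## 2. The Penalty Problem

### 2.1. Definitions

Fix $\alpha,\beta,\bar\epsilon>0$ and put

$$\theta=\frac{\beta}{\alpha+\beta}.$$

Problem $(P_\sigma)$ is the minimization of $F_\sigma$ on $\mathcal X\times[0,\bar\epsilon]$. We write $M_f=\max_{\mathcal X}\|\nabla f\|$. The letters $c$ and $C$ denote positive constants that may change from line to line.

The function $G$ is continuously differentiable, its zero set in $\mathcal X$ is $\mathcal S$, and

$$
\tfrac12\nabla G=\sum_{i\in\mathcal E}h_i\nabla h_i+\sum_{i\in\mathcal I}(g_i)_+\nabla g_i+\sum_{i\in\mathcal C}\int_{\Omega_i}(\varphi_i)_+\nabla_x\varphi_i\,d\omega. \tag{2}
$$

Let $\mathcal N(x)$ be the normal cone of $\mathcal X$ at $x$, and define the slope

$$s(x)=\operatorname{dist}\big(0,\nabla G(x)+\mathcal N(x)\big).$$

Every vector $w$ in the tangent cone of $\mathcal X$ at $x$ satisfies

$$-w^\top\nabla G(x)\le s(x)\|w\|. \tag{3}$$

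In particular, $s(x)$ is at least the norm of the gradient of $G$ along the face of $\mathcal X$ whose relative interior contains $x$.

We say that $(L_\theta)$ holds at $x^*\in\mathcal S$ if, for some $c>0$,

$$s(x)\ge c\,G(x)^{1-\theta}\quad\text{for all }x\in\mathcal X\text{ near }x^*.$$

This property persists when $\theta$ is decreased.

We call the penalty function *exact at* $x^*\in\mathcal S$ if, for every continuously differentiable $f$, there are a neighborhood $U$ of $x^*$ and a number $\sigma^*$ with the following property. For $\sigma\ge\sigma^*$, the local solutions $(x,\epsilon)$ of Problem $(P_\sigma)$ with $x\in U$ are precisely the pairs $(x,0)$ in which $x\in U$ is a local solution of Problem (P).

### 2.2. Two Preliminary Lemmas

The first lemma eliminates $\epsilon$, as in [11, 17]. Define

$$
\tau(x)=\Big(\frac{\alpha G(x)}{\sigma\beta}\Big)^{\frac1{\alpha+\beta}},\qquad
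\rho(\sigma)=\sigma^{1-\theta}\Big[\Big(\frac\beta\alpha\Big)^{1-\theta}+\Big(\frac\alpha\beta\Big)^{\theta}\Big],\qquad
\Phi_\sigma=f+\rho(\sigma)G^\theta .
$$

**Lemma 1.** *Let $\sigma$ be so large that $\tau<\bar\epsilon$ on $\mathcal X$.*

*(i) A pair $(x,\epsilon)$ is a local (global) solution of Problem $(P_\sigma)$ if and only if $\epsilon=\tau(x)$ and $x$ is a local (global) minimizer of $\Phi_\sigma$ on $\mathcal X$.*

*(ii) Every Karush–Kuhn–Tucker (KKT) point of Problem $(P_\sigma)$ with $\epsilon>0$ satisfies $G(x)>0$ and*

$$s(x)\le M_f\Big(\frac{\alpha}{\sigma\beta}\Big)^{1-\theta}G(x)^{1-\theta}.$$

*Proof.* For $\epsilon>0$, the derivative $\partial_\epsilon F_\sigma$ has the sign of $\epsilon-\tau(x)$. Hence $\tau(x)$ is the only local minimizer of $F_\sigma(x,\cdot)$, and the minimum value is $\Phi_\sigma(x)$. Since $\tau$ is continuous, (i) follows. At a KKT point with $\epsilon>0$, the condition in $\epsilon$ gives $\epsilon=\tau(x)$, and the condition in $x$ gives $\epsilon^{-\alpha}s(x)\le M_f$. This proves (ii). □

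The second lemma is the standard passage from a slope bound to an error bound.

**Lemma 2.** *If $(L_\theta)$ holds at $x^*$, then $\operatorname{dist}(x,\mathcal S)\le CG(x)^\theta$ for all $x\in\mathcal X$ near $x^*$.*

*Proof.* Let $c$ be the constant in $(L_\theta)$, and let $z$ minimize $G(\cdot)^\theta+\frac{c\theta}2\|\cdot-x\|$ on $\mathcal X$. Then $\|z-x\|\le 2G(x)^\theta/(c\theta)$, so $z$ is near $x^*$. If $G(z)>0$, optimality gives $\theta G(z)^{\theta-1}s(z)\le c\theta/2$, contrary to $(L_\theta)$. Thus $z\in\mathcal S$. □

## 3. Convergence Results and Choice of Parameters

Lower bounds on the slope are a known sufficient condition for exactness; see [10]. We first show that $(L_\theta)$ is also necessary.

**Theorem 1.** *The penalty function is exact at $x^*\in\mathcal S$ if and only if $(L_\theta)$ holds at $x^*$.*

*Proof.* Suppose that $(L_\theta)$ holds. Choose an open neighborhood $U$ on which both this inequality and Lemma 2 apply. For large $\sigma$, Lemma 1(ii) excludes local solutions with $x\in U$ and $\epsilon>0$. If $(x,0)$ is a local solution, then $x$ is feasible and solves Problem (P) locally.

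Now let $\bar x\in U$ solve Problem (P) locally. For $x\in\mathcal X$ near $\bar x$, a nearest feasible point $z$ is also near $\bar x$. Therefore

$$f(x)\ge f(z)-M_f\|x-z\|\ge f(\bar x)-M_fCG(x)^\theta .$$

Thus $\bar x$ is a local minimizer of $\Phi_\sigma$ when $\rho(\sigma)\ge M_fC$. This proves exactness.

Suppose instead that $(L_\theta)$ fails. Then there are distinct points $x^k\to x^*$ in $\mathcal X$ and vectors $\nu^k\in\mathcal N(x^k)$ such that

$$0<G(x^k)^\theta\le 1/k,\qquad \|\nabla(G^\theta)(x^k)+\nu^k\|<k^{-2}.$$

Put $q_k(x)=G(x)^\theta-G(x^k)^\theta+(\nu^k)^\top(x-x^k)$. Choose disjoint balls with centers $x^k$ and radii $r_k\le1$ on which $G>0$ and $\|\nabla q_k\|<k^{-2}$. Let $\chi$ be a smooth function supported in the open unit ball and equal to $1$ near the origin. Define

$$f(x)=-\sum_k k\,\chi\Big(\frac{x-x^k}{r_k}\Big)q_k(x).$$

The terms have disjoint supports and $C^1$ norms $O(1/k)$, so $f$ is continuously differentiable. Near $x^k$,

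$$f(x)+kG(x)^\theta=kG(x^k)^\theta-k(\nu^k)^\top(x-x^k).$$

Hence the infeasible point $x^k$ is a local minimizer of $\Phi_{\sigma_k}$ on $\mathcal X$, where $\rho(\sigma_k)=k$. Exactness fails, and the penalty values along this sequence even lie in $[0,1]$. □

Exactness at feasible points yields the conclusion of [17, Theorem 4] and a uniform version of it.

**Theorem 2.** *(i) Let $(x^k,\epsilon^k)$ be local solutions of Problem $(P_{\sigma_k})$, where $\sigma_k\to\infty$ and $F_{\sigma_k}(x^k,\epsilon^k)$ is bounded. Then all limit points of $\{x^k\}$ are feasible. If the penalty function is exact at these points, then for all large $k$ we have $\epsilon^k=0$ and $x^k$ is a local solution of Problem (P).*

*(ii) Suppose that the penalty function is exact at every feasible point. Then there is $\eta>0$ such that the following hold for all large $\sigma$.*

- *Problem $(P_\sigma)$ has no KKT point with $\epsilon>0$ and $G(x)<\eta$.*
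- *Its local solutions with $G(x)<\eta$ are precisely the pairs $(x,0)$ with $x$ a local solution of Problem (P).*
- *Its global solutions are precisely the pairs $(x,0)$ with $x$ a global solution of Problem (P).*

*Proof.* We have

$$\rho(\sigma)G(x)^\theta\le F_\sigma(x,\epsilon)-\min_{\mathcal X}f. \tag{4}$$

In (i), this gives $G(x^k)\to0$. If the last conclusion failed for infinitely many $k$, a convergent subsequence would contradict exactness at its limit.

For (ii), cover $\mathcal S$ by finitely many of the neighborhoods $U$ from the proof of Theorem 1. Their union contains $\{x\in\mathcal X:G(x)<\eta\}$ for some $\eta>0$. This gives the first two assertions. Global solutions of Problem $(P_\sigma)$ exist by Lemma 1 and have value at most $\min_{\mathcal S}f$. By (4), they satisfy $G(x)<\eta$ for large $\sigma$. They are therefore feasible, and the two optimal values agree. □

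We can now state the main result. Its proof occupies Section 4, apart from the sharpness assertions, which are proved in Section 5. Let $h=(h_i)_{i\in\mathcal E}$, and let $v(x)$ be the largest of the numbers $\|h(x)\|$, $g_i(x)_+$ and $\varphi_i(x,\omega)_+$.

**Theorem 3.**

*(a) Suppose that the sets $\Omega_i$ are subanalytic, that $g_i$ and $h_i$ are subanalytic on $\mathcal X$, and that $\varphi_i$ is subanalytic on $\mathcal X\times\Omega_i$. Then there is a finite number $r^*$, depending only on the constraints, such that the penalty function is exact at every feasible point whenever $\alpha/\beta\ge r^*$.*

*(b) Suppose that the $\Omega_i$ are intervals and that the constraint functions are polynomials of degree at most $D\ge1$ in $x$ and at most $d\ge1$ in $\omega$. Then one may take*

$$r^*=(6D+6d)^{\,n+d|\mathcal C|}.$$

*(c) In the setting of (b), suppose also that each $h_i$ is affine and that each $g_i$ and each $\varphi_i(\cdot,\omega)$, $\omega\in\Omega_i$, is convex on $\mathcal X$. Then one may take*

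$$r^*=(2d+1)d^{\,n-1}D^n-1.$$

*For every $n$, $D$ and $d$, no smaller number works for all such problems.*

*(d) For arbitrary continuously differentiable constraints, suppose that (A1) and (A2) hold at $x^*\in\mathcal S$. Then the penalty function is exact at $x^*$ if and only if $v\le CG^\theta$ on $\mathcal X$ near $x^*$, for some $C$. If the $\Omega_i$ are convex, this holds whenever $\alpha/\beta\ge m+1$, and no smaller bound works for all such problems.*

The objective need not be subanalytic or convex in any part. Part (a) includes all real-analytic constraints indexed by boxes or balls. Since (A3) implies $v\le CG^{1/2}$, part (d) and Theorem 2(i) contain [17, Theorem 4]. They also show that, for interval index sets, (A3) can be deleted when $\alpha\ge2\beta$.

The proof of (a) does not give a value for $r^*$. The next result avoids the need for one.

**Corollary 1.** *Let $\widetilde F_\sigma$ be defined as in (1), but with*

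$$\widetilde F_\sigma(x,\epsilon)=f(x)+e^{1/\epsilon}G(x)+\sigma\epsilon,\qquad 0<\epsilon\le\bar\epsilon .$$

*Assume either the hypotheses of Theorem 3(a), or that the $\Omega_i$ are convex and (A1) and (A2) hold throughout $\mathcal S$. Then all conclusions of Theorem 2 hold for $\widetilde F_\sigma$.*

*Proof.* By Theorems 1 and 3 and compactness, there are $\theta\in(0,1)$ and $\eta>0$ such that $s\ge cG^{1-\theta}$ wherever $G<\eta$. Since $e^{1/\epsilon}\ge c\,\epsilon^{1-1/\theta}$, minimization over $\epsilon$ gives

$$\widetilde F_\sigma\ge f+c\sigma^{1-\theta}G^\theta .$$

Thus bounded penalty values force $G\to0$ as $\sigma\to\infty$. By Theorem 2(ii) and Lemma 1, the same inequality shows that, for large $\sigma$, the global solutions correspond and every local solution $x$ of Problem (P) gives a local minimizer $(x,0)$.

It remains to exclude KKT points with $\epsilon>0$ and $G(x)<\eta$. For large $\sigma$, the derivative in $\epsilon$ is positive at $\bar\epsilon$. Such a point therefore satisfies $e^{1/\epsilon}G(x)=\sigma\epsilon^2$, and hence

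$$M_f\ge e^{1/\epsilon}s(x)\ge c\,\sigma^{1-\theta}\epsilon^{2-2\theta}e^{\theta/\epsilon}.$$

The function $\epsilon^{2-2\theta}e^{\theta/\epsilon}$ has a positive infimum on $(0,\bar\epsilon]$, so this is impossible for large $\sigma$. □

The algorithm of [17] solves the penalty problem locally and multiplies $\sigma$ by ten until $\epsilon$ is small. In the cases covered above, such an iteration reaches $\epsilon=0$ after finitely many updates, provided that the penalty values stay bounded and no upper limit is imposed on $\sigma$.

## 4. Proof of Theorem 3

By Theorem 1, the task is to establish $(L_\theta)$. For part (a), we introduce a class of functions that is preserved by integration and then prove the gradient inequality in that class.

### 4.1. Preliminaries

Here "subanalytic" means globally subanalytic. This agrees with the usual notion for compact sets and for continuous functions on them. We use cell decomposition and piecewise smoothness [13], together with the following published facts.

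**(F1)** *Preparation* ([18, 20]; see also [6]). Given finitely many subanalytic functions on a subanalytic subset of $\mathbb R^k\times\mathbb R$, there is a finite partition of this set into subanalytic cells with the following property. For each open cell there is a subanalytic function $\zeta(x)$ whose graph misses the cell and such that, with $t=|y-\zeta(x)|$, each given function has the form

$$A(x)\,t^q\,V(w),\qquad w=\big(c_1(x)t^{e_1},\dots,c_l(x)t^{e_l}\big).$$

Here $q$ and $e_\nu$ are rational, $A$ and $c_\nu$ are subanalytic, $w$ is bounded, and $V$ is positive and analytic near the closure of the range of $w$.

**(F2)** *Uniformization and normal crossings* [1]. A compact subanalytic set is the image of a compact analytic manifold under an analytic map. An analytic function on a manifold that does not vanish identically on any component becomes locally a monomial times a nonvanishing analytic function, after composition with a suitable proper surjective analytic map from another manifold.

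**(F3)** A continuous subanalytic function on a compact set is Hölder continuous [1, 13].

### 4.2. Quasi-monomial Functions

Let $U$ be an open subanalytic set. A *generator* on $U$ is the logarithm of a positive, continuously differentiable subanalytic function. We call a positive, continuously differentiable function $H$ *quasi-monomial* on $U$ if there are generators $\ell_1,\dots,\ell_N$ and bounded Borel functions $\lambda_1,\dots,\lambda_N$ such that

$$
\nabla\log H=\sum_j\lambda_j\nabla\ell_j,\qquad
\log H=\sum_j\lambda_j\ell_j+O(\log L),\qquad L=2+\sum_j|\ell_j|, \tag{5}
$$

uniformly on $U$. The essential requirement is that both relations have the same coefficients.

A nonnegative function on a bounded open box is *piecewise quasi-monomial* if there are finitely many disjoint open subanalytic sets, with dense union, on each of which it is zero or quasi-monomial.

Every nonnegative subanalytic function has this property, because its logarithm is a generator where it is positive and smooth. The property is also preserved by finite sums. To see this, pass to a common refinement and average the relations (5) for the positive summands $H_i$ with weights $H_i/H$. The additional error $\sum_i(H_i/H)\log(H_i/H)$ is bounded.

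**Lemma 3.** *Let $Q$ be a bounded open box and $J$ a bounded open interval. If $H$ is a bounded Borel function that is piecewise quasi-monomial on $Q\times J$, then $x\mapsto\int_JH(x,y)\,dy$ is piecewise quasi-monomial on $Q$.*

*Proof. Step 1: reduction to one cell.* On each piece where $H>0$, apply (F1) to the exponentials of the generators. A nowhere dense subanalytic subset of $Q\times J$ has finite fibers outside a nowhere dense subanalytic subset of $Q$. After discarding such a subset of $Q$ and subdividing, the integral is, on each open piece $B$, a finite sum of terms

$$I(x)=\int_{t_0(x)}^{t_1(x)}H\big(x,\zeta(x)\pm t\big)\,dt,\qquad 0\le t_0<t_1 .$$

It suffices to treat one term. After further subdivision, all subanalytic functions of $x$ that occur are continuously differentiable and have constant sign on $B$. Put $R=\log(t_1/t_0)\in(0,\infty]$. We may also assume that one of the following holds throughout $B$:

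$$\text{(I) } R\le1;\qquad \text{(II) } 1<R<\infty;\qquad \text{(III) } R=\infty .$$

Substituting $t=t_1(x)e^{-r}$ gives

$$I(x)=\int_0^{R(x)}K(x,r)\,dr,\qquad K=tH.$$

*Step 2: new generators.* Consider an old generator $\ell=\log(At^qV(w))$. Omit the components of $w$ that vanish identically, and put $\kappa_\nu=w_\nu\,\partial_\nu V(w)/V(w)$. The functions $\kappa_\nu$, $\kappa_\nu\log|w_\nu|$ and $\log V(w)$ are bounded. Hence

$$
\begin{aligned}
\nabla\ell&=\nabla\log A+q\nabla\log t+\sum_\nu\kappa_\nu\nabla\log|w_\nu|,\\
\ell&=\log A+q\log t+\sum_\nu\kappa_\nu\log|w_\nu|+O(1).
\end{aligned}
$$

Moreover, $\log|w_\nu|=\log|c_\nu|+e_\nu\log t$ and $\log t=\log t_1-r$.

From now on, let $\ell_j(x)$ list all the functions $\log A$ and $\log|c_\nu|$, together with $\log t_1$ and, if $t_0>0$, $\log t_0$. Put $L=2+\sum_j|\ell_j|$. Each old generator is $O(L+r)$. Substitution into (5) gives bounded Borel functions $\lambda_j(x,r)$ and $\mu(x,r)$ such that

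$$\nabla_x\log K=\sum_j\lambda_j\nabla\ell_j,\qquad \partial_r\log K=\mu, \tag{6}$$

$$\log K=\sum_j\lambda_j\ell_j+\mu r+O\big(\log(L+r)\big). \tag{7}$$

*Step 3: averaging.* For fixed $x$, let $\mathbb E$ denote expectation under the probability density $p=K/I$ on $(0,R)$. All estimates below are uniform in $x\in B$.

We claim that $\mathbb Er\le CL$. In cases (I) and (II), this follows from $R\le L$. In case (III), $t_1$ is at most the length of $J$, so $K\le Ce^{-r}$. Applying (7) for $0<r<1$ gives $I\ge e^{-CL}$. Thus $p\le e^{C_1L-r}$ for some constant $C_1$, and

$$\mathbb Er\le C_1L+\int_{C_1L}^\infty re^{C_1L-r}\,dr=2C_1L+1 .$$

This proves the claim. Jensen's inequality now gives $\mathbb E\log(L+r)=O(\log L)$. With $\bar\lambda_j=\mathbb E\lambda_j$, relation (7) yields

$$\log I=\sum_j\bar\lambda_j\ell_j+\mathbb E[\mu r]-\mathbb E\log p+O(\log L). \tag{8}$$

By (6), $\log p$ is uniformly Lipschitz in $r$. In case (I), it follows that $-\log p=\log R+O(1)$. In the other two cases, it follows that $p\le C$. On the other hand, Jensen's inequality applied to $L^{-1}e^{-r/L}/p$, whose expectation is at most one, gives

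$$-\mathbb E\log p\le\log L+\mathbb Er/L .$$

Hence $\mathbb E\log p=O(\log L)$ in cases (II) and (III).

*Step 4: differentiation.* When $R<\infty$, write $I=R\int_0^1K(x,uR)\,du$. In every case, (6) shows that the logarithm of the integrand has a locally bounded $x$-gradient, uniformly in the integration variable. By dominated convergence, $I$ is continuously differentiable. With $\kappa=1+\mathbb E[\mu r]$, we obtain

$$\nabla\log I=\sum_j\bar\lambda_j\nabla\ell_j+\kappa\,\frac{\nabla R}{R}, \tag{9}$$

where the last term is absent in case (III).

In case (I), $R$ is subanalytic because the logarithm is analytic near $[1,e]$. We add $\log R$ to the generators. Since $\kappa=1+O(R)$ and $R\log R$ is bounded, (8) becomes

$$\log I=\sum_j\bar\lambda_j\ell_j+\kappa\log R+O(\log L).$$

Together with (9), this is (5).

In case (II), $\kappa/R$ is bounded and $R=\log t_1-\log t_0$ is a difference of generators. Relation (8) becomes

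$$\log I=\sum_j\bar\lambda_j\ell_j+\frac\kappa R(\log t_1-\log t_0)+O(\log L),$$

which again has the same coefficients as (9).

In case (III), $p$ decays exponentially, so $\mathbb E[\mu r]=\int_0^\infty r\,\partial_rp\,dr=-1$. Thus $\log I=\sum_j\bar\lambda_j\ell_j+O(\log L)$, as required. □

### 4.3. The Gradient Inequality: Part (a)

**Lemma 4.** *Let $H$ be piecewise quasi-monomial on a bounded open box $Q$, and suppose that $H$ has a Hölder continuous gradient on $\overline Q$. Then there are $\theta_0\in(0,1)$ and $\eta>0$ such that $\|\nabla H\|\ge H^{1-\theta_0}$ wherever $H<\eta$.*

*Proof.* By continuity, it suffices to prove the inequality on a dense subset of each piece $U$ on which $H>0$. Fix such a piece and a representation (5).

Put $\psi_0(x)=\operatorname{dist}(x,U^c)$ and $\psi_j=e^{\ell_j}/(1+e^{\ell_j})$ for $j\ge1$. The closure of the graph of $(\psi_0,\dots,\psi_N)$ over $U$ is compact and subanalytic. By (F2), it is the image of a compact manifold under an analytic map $(\pi,\tilde\psi_0,\dots,\tilde\psi_N)$. Wherever $\tilde\psi_0\ne0$, we have $\pi\in U$ and $\tilde\psi_j=\psi_j\circ\pi$. Every point of $U$ arises in this way.

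Discard the components on which $\tilde\psi_0\equiv0$, and apply the second part of (F2) to $\tilde\psi_0\prod_{j\ge1}\tilde\psi_j(1-\tilde\psi_j)$. Each factor is then locally a monomial times a nonvanishing function. Cover the manifold by finitely many coordinate cubes $\{|u_i|\le1\}$ near which these representations hold. If no coordinate of $u$ is zero, then $\pi(u)\in U$ and

$$\ell_j(\pi(u))=\sum_i n_{ji}\log|u_i|+\vartheta_j(u),$$

where $n_{ji}\in\mathbb Z$ and $\vartheta_j$ is analytic near the closed cube. These points $\pi(u)$ are dense in $U$.

Put $\kappa_i=\sum_j\lambda_jn_{ji}$ and $W(u)=2+\sum_i\big|\log|u_i|\big|$. By (5),

$$
\partial_i\log(H\circ\pi)=\frac{\kappa_i}{u_i}+O(1),\qquad
\log(H\circ\pi)=\sum_i\kappa_i\log|u_i|+O(\log W).
$$

Let $\Lambda(u)$ be the value of $2+\|\nabla H\|/H$ at $\pi(u)$. The first relation and the boundedness of $\kappa_i$ give

$$|\kappa_i|\le C\min\{1,\Lambda|u_i|\}.$$

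If $|u_i|\ge\Lambda^{-2}$, then $\big|\kappa_i\log|u_i|\big|\le C\log\Lambda$. Otherwise $|\kappa_i|\le C|u_i|^{1/2}$, so $\kappa_i\log|u_i|$ is bounded. The second relation therefore gives

$$|\log H(\pi(u))|\le C\log\Lambda(u)+C\log W(u). \tag{10}$$

To control $W$, we move $u$ away from the coordinate hyperplanes. Let $\delta=H(\pi(u))$ be small, let $\gamma\in(0,1]$ be a Hölder exponent of $\nabla H$, and put

$$u_i'=\operatorname{sign}(u_i)\max\{|u_i|,\delta^{2/\gamma}\}.$$

Both $H$ and $\nabla H$ change by $O(\delta^2)$ between $\pi(u)$ and $\pi(u')$. Thus

$$\delta/2\le H(\pi(u'))\le2\delta,\qquad \Lambda(u')\le C\Lambda(u),\qquad W(u')\le C\log(1/\delta).$$

Applying (10) at $u'$ gives, for some constant $C_2\ge1$,

$$\log(1/\delta)\le C_2\log\Lambda(u)+C_2\log\log(1/\delta).$$

For small $\delta$, this implies $\Lambda(u)\ge\delta^{-1/(2C_2)}$. The lemma follows with $\theta_0=1/(3C_2)$, where $C_2$ is chosen to serve all pieces and cubes. □

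We now prove (a). Let $Q$ be the relative interior of a face of $\mathcal X$ of positive dimension, possibly $\mathcal X$ itself. Extend $(\varphi_i)_+^2$ by zero to the product of $Q$ with an open cube containing $\Omega_i$. The extension is bounded, nonnegative and subanalytic. Applying Lemma 3 a total of $m$ times, and summing over the constraints, shows that $G$ is piecewise quasi-monomial on $Q$.

The summands and integrands in (2) are continuous subanalytic functions on compact sets. By (F3), $\nabla G$ is Hölder continuous. Lemma 4 and (3) therefore give $s\ge G^{1-\theta_0}$ on $Q$ wherever $G<\eta$.

There are finitely many faces, so $\theta_0$ and $\eta$ can be chosen for all of them at once. We also take $\eta$ below every positive value of $G$ at a vertex. Then $(L_{\theta_0})$ holds throughout $\mathcal S$, and (a) follows with $r^*=1/\theta_0-1$.

### 4.4. Polynomial Constraints: Part (b)

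We use the following theorem of D'Acunto and Kurdyka [9]. Near any zero of a polynomial $P$ of degree at most $\Delta\ge2$ in $k$ variables,

$$\|\nabla P\|\ge c|P|^{1-1/N},\qquad N=\Delta(3\Delta-3)^{k-1}. \tag{11}$$

By compactness, (11) holds on any given compact set wherever $|P|$ is small enough.

The polynomials $\Psi_i(x,r)=\int_0^r\varphi_i(x,\omega)^2\,d\omega$ have degree at most $\Delta=2D+2d+1$. Fix $\bar x\in\mathcal X$. The set $\{\omega\in\Omega_i:\varphi_i(\bar x,\omega)>0\}$ is a finite union of intervals. Each endpoint is either an endpoint of $\Omega_i$ or one of at most $d$ interior roots of $\varphi_i(\bar x,\cdot)$. Form

$$
P=\sum_{i\in\mathcal E}h_i(x)^2+\sum_{i:\,g_i(\bar x)>0}g_i(x)^2+\sum_{i\in\mathcal C}\ \sum_{(r',r'')}\big[\Psi_i(x,r'')-\Psi_i(x,r')\big],
$$

where the inner sum runs over these intervals. Treat the interior roots as independent variables, and freeze the coordinates of $x$ in which $\bar x$ is at a bound.

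As $\bar x$ varies, only finitely many polynomials $P$ arise. Each has at most $n+d|\mathcal C|$ variables, which range over a compact box. At the point given by $\bar x$ and its roots, $P=G(\bar x)$. The derivatives in the root variables vanish there, because $\partial_r\Psi_i=\varphi_i^2$. By (2), the remaining derivatives equal those of $G$. Hence $\|\nabla P\|\le s(\bar x)$.

Inequality (11) now gives $(L_{1/N})$ throughout $\mathcal S$ for some $N\le(6D+6d)^{n+d|\mathcal C|}$. This proves (b).

### 4.5. Convex Polynomial Constraints: Part (c)

The argument is a form of facial reduction [5]. For finitely many convex polynomials, an explicit error bound was obtained in [4], and the sharp exponent $D^{-n}$ in [24]. Here a division in the index variable is needed at every stage, and we prove the required estimates directly.

**Lemma 5.** *Let $P$ be a polynomial of degree at most $D$ that is convex, nonnegative and not identically zero on a polytope $Y$. Suppose that its zero set $Z$ in $Y$ is nonempty. Then $Z$ is a polytope, $\dim Z<\dim Y$, and $\operatorname{dist}(x,Z)^D\le CP(x)$ on $Y$.*

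*Proof.* The set $Z$ is convex, so $P$ vanishes on its affine hull. Thus $Z=Y\cap\operatorname{aff}Z$, which gives the first two assertions.

Let $\delta$ be the sum of the absolute values of finitely many affine functions defining $\operatorname{aff}Z$. Divide $Y$ into finitely many polytopes on which $\delta$ is affine, and let $\delta_0$ be the least positive value of $\delta$ at their vertices. Write $x\in Y\setminus Z$ as a convex combination of the vertices of one such polytope. Grouping the vertices that lie in $Z$ gives

$$x=(1-t)z+ty,\qquad z\in Z,\quad y\in Y,\quad \delta(y)\ge\delta_0,\quad 0<t\le1 .$$

By compactness, $P(y)\ge c$. By convexity, the polynomial $u\mapsto P(z+u(x-z))$ lies between $0$ and $P(x)$ on $[0,1]$. Its coefficients are therefore $O(P(x))$. Evaluation at $u=1/t$ gives $c\le Ct^{-D}P(x)$. Finally, $\operatorname{dist}(x,Z)\le t\operatorname{diam}Y$. □

A *system* on a polytope $Y$ will mean a finite family of constraints $\varphi_i(x,\omega)\le0$, indexed by nondegenerate compact intervals, that satisfy the degree bounds in (b) and are convex in $x\in Y$. Let $v_\varphi(x)\ge0$ be its maximum violation. We call the system *reduced* if none of the functions $\varphi_i(\cdot,\omega)$ vanishes identically on $Y$.

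**Lemma 6.** *For every system $\varphi$ on $Y$, there is a reduced system $\psi$ with the same solutions in $Y$ such that, on $Y$,*

$$v_\psi^{\,d}\le Cv_\varphi,\qquad v_\psi^{\,2d+1}\le C\sum_i\int(\varphi_i)_+^2\,d\omega .$$

*Proof.* Delete the constraints that vanish for all $x\in Y$ and all $\omega$. Each remaining constraint vanishes identically on $Y$ for only finitely many indices. Subdivide its interval so that each subinterval contains at most one such index, and only as an endpoint. After a translation or reflection, the subinterval is $[0,l]$ and

$$\varphi_i=\omega^k\psi\quad\text{on }Y\times[0,l],\qquad 0\le k\le d,$$

where $\psi$ has degree at most $d-k$ in $\omega$ and no $\psi(\cdot,\omega)$ vanishes identically on $Y$. By continuity at $\omega=0$, the quotient $\psi$ is convex in $x$ and has the same solutions.

Suppose that $t=\max_\omega\psi(x,\omega)>0$. Note that $t$ is bounded on $Y$. Since $\psi$ is Lipschitz, there is an interval of length at least $ct$ on which $\psi\ge t/2$ and $\omega\ge ct$. If $k\le d-1$, then $\varphi_i\ge ct^d$ on this interval, and both estimates follow. If $k=d$, then $\psi$ is independent of $\omega$, so $\varphi_i\ge ct$ on $[l/2,l]$. Both estimates follow again. □

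**Lemma 7.** *Let $\dim Y\le k$, and consider a system on $Y$ with a nonempty solution set $T\subset Y$. Then, on $Y$,*

$$\operatorname{dist}(x,T)^{(dD)^k}\le Cv_\varphi(x). \tag{12}$$

*If $k\ge1$ and the system, now denoted by $\psi$, is reduced, then*

$$\operatorname{dist}(x,T)^{D(dD)^{k-1}}\le Cv_\psi(x). \tag{13}$$

*Proof.* Inequality (12) is trivial for $k=0$. By Lemma 6, (13) implies (12) for the same $k$. It remains to deduce (13) from (12) for $k-1$. We may assume that the system contains at least one constraint.

Suppose that some $\hat x\in Y$ has all constraint values at most $-\gamma<0$. Then $(\gamma x+v_\psi(x)\hat x)/(\gamma+v_\psi(x))\in T$. Hence $\operatorname{dist}(x,T)\le Cv_\psi(x)$, which implies (13).

Otherwise, apply the minimax theorem to $Y$ and the convex hull of the functions $\psi_i(\cdot,\omega)$. This hull is compact, since it lies in a finite-dimensional space. We obtain a finite convex combination $P=\sum_j\lambda_jP_j$ of these functions, with all $\lambda_j>0$, such that $P\ge0$ on $Y$. Each $P_j$ vanishes on $T$ and satisfies $P_j\le v_\psi$.

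If $P\not\equiv0$ on $Y$, apply Lemma 5 to $P$. If $P\equiv0$ on $Y$, then $P_1$ is both convex and concave on $Y$, and $|P_1|\le Cv_\psi$. It therefore agrees on $Y$ with an affine function, which is not identically zero there because the system is reduced. In this case, apply Lemma 5 with degree two to the square of that function.

In both cases, we obtain a polytope $Z$ with

$$T\subset Z\subset Y,\qquad \dim Z\le k-1,\qquad \operatorname{dist}(x,Z)\le Cv_\psi(x)^{1/D}.$$

Let $z$ be the point of $Z$ nearest to $x$. Since $v_\psi$ is Lipschitz and bounded, $v_\psi(z)\le Cv_\psi(x)^{1/D}$. Inequality (12) on $Z$ and the triangle inequality give (13). □

To prove (c), regard $g_i$ and $\pm h_i$ as constraints that are constant in $\omega\in[0,1]$. This does not change $G$. Lemma 6 and (13) give

$$\operatorname{dist}(x,\mathcal S)^N\le CG(x),\qquad N=(2d+1)d^{\,n-1}D^n .$$

The function $G$ is convex on $\mathcal X$. If $z$ is the feasible point nearest to $x$, then (3) yields

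$$G(x)\le(x-z)^\top\nabla G(x)\le s(x)\operatorname{dist}(x,\mathcal S)\le Cs(x)G(x)^{1/N}.$$

Thus $(L_{1/N})$ holds throughout $\mathcal S$, and we may take $r^*=N-1$.

### 4.6. Regular Constraints: Part (d)

If the penalty function is exact at $x^*$, then Theorem 1, Lemma 2 and the Lipschitz continuity of $v$ give $v\le CG^\theta$ near $x^*$.

For the converse, take $p$ from (A2). By compactness, there is $\gamma>0$ such that the following holds for all $x\in\mathcal X$ near $x^*$ and all $w$ near $p$. The vector $w$ is tangent to $\mathcal X$ at $x$, and every inequality constraint violated at $x$ has derivative at most $-\gamma$ in the direction $w$.

Let $J$ be the Jacobian of $h$ at $x$, which has full row rank by (A1). Let $e=h(x)/\|h(x)\|$, with $e=0$ if $h(x)=0$. Put

$$w=p-J^\top(JJ^\top)^{-1}(Jp+\kappa e),$$

or $w=p$ if $\mathcal E=\emptyset$. For a small fixed $\kappa>0$ and $x$ near $x^*$, this vector is as close to $p$ as required, and $Jw=-\kappa e$. At infeasible points near $x^*$, (2) and (3) give

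$$
s(x)\ge c\Big(\|h(x)\|+\sum_{i\in\mathcal I}g_i(x)_++\sum_{i\in\mathcal C}\int_{\Omega_i}\varphi_i(x,\omega)_+\,d\omega\Big)\ge c\,\frac{G(x)}{v(x)} .
$$

Hence $v\le CG^\theta$ implies $(L_\theta)$.

Finally, suppose that the $\Omega_i$ are convex. A ball of radius $r\le1$ centered in $\Omega_i$ meets $\Omega_i$ in a set of measure at least $cr^m$. If $v(x)=\varphi_i(x,\omega)>0$, Lipschitz continuity gives $\varphi_i(x,\cdot)\ge v(x)/2$ on such a set with $r=cv(x)$. Thus $G\ge cv^{m+2}$. If $v(x)$ is attained by $\|h\|$ or some $g_i$, then $G\ge v^2$, and the same bound follows because $v$ is bounded. Therefore $v\le CG^\theta$ whenever $\theta\le1/(m+2)$, that is, whenever $\alpha/\beta\ge m+1$. □

## 5. Examples

Examples 1 and 3 prove the sharpness assertions of Theorem 3. All integrals are treated exactly.

**Example 1.** Minimize $-x$ on $[-1,1]$ subject to

$$x-\omega_1-\dots-\omega_m\le0,\qquad \omega\in[0,1]^m .$$

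The solution is $x^*=0$. Condition (A1) is vacuous, and (A2) holds with $p=-1$. For $0\le x\le1$, we have $G(x)=cx^{m+2}$. If $\alpha/\beta<m+1$, then $(m+2)\theta>1$, so $\Phi_\sigma(x)<0$ for small $x>0$. For every large $\sigma$, the global solutions of Problem $(P_\sigma)$ are therefore infeasible, although their values lie in $[-1,0]$. They converge to $x^*$ by (4). Thus the bound in Theorem 3(d) is sharp.

**Example 2.** The second test problem of [17] is to minimize

$$(x_1+x_2-2)^2+(x_1-x_2)^2+30\min\{0,x_1-x_2\}^2$$

on a large box, subject to $x_1\cos\omega+x_2\sin\omega\le1$ for $\omega\in[0,\pi]$. Its solution is $x^*=(1,1)/\sqrt2$, where (A2) holds with $p=-x^*$.

Let $x$ be near $x^*$, with norm $1+t>1$ and polar angle $\omega_0$. The constraint function is $(1+t)\cos(\omega-\omega_0)-1$. Hence $v(x)=t$ and $ct^{5/2}\le G(x)\le Ct^{5/2}$. Condition (A3) fails. By Theorem 3(d), the penalty function is exact at $x^*$ if and only if $\alpha/\beta\ge3/2$.

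The choice in [17] is $\alpha=\beta=2$. Along the ray $(1+t)x^*$, the objective then decreases linearly while the penalty has order $t^{5/4}$. So $(x^*,0)$ is not a local solution of Problem $(P_\sigma)$, however large $\sigma$ is. This does not conflict with the computations in [17], which use a fixed quadrature rule and a stopping tolerance.

**Example 3.** Put $x_0=0$, and minimize $-x_n$ on $[0,1]^n$ subject to

$$\omega^{d-1}(x_j^D-\omega)-x_{j-1}\le0,\qquad \omega\in[0,1],\quad j=1,\dots,n .$$

This is a semi-infinite version of the usual chain example for error bounds (compare [4]), and it satisfies the hypotheses of Theorem 3(c). The constraints successively force $x_1=\dots=x_n=0$.

Along the curve $x_j=t^{(dD)^{n-j}}$, $0\le t\le1$, the constraints with $j\ge2$ hold because $\omega^{d-1}(x_j^D-\omega)\le x_j^{dD}=x_{j-1}$. Hence

$$G(x)=\int_0^{x_1^D}\omega^{2d-2}(x_1^D-\omega)^2\,d\omega=ct^N,\qquad N=(2d+1)d^{\,n-1}D^n .$$

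If $\alpha/\beta<N-1$, then $N\theta>1$ and $\Phi_\sigma=-t+\rho(\sigma)c^\theta t^{N\theta}$ is negative for small $t>0$. Exactness fails at the origin, so the bound in Theorem 3(c) is sharp.

**Example 4.** For the polynomial constraint $x-\omega_1\omega_2\le0$, $\omega\in[0,1]^2$, we have

$$G(x)=\tfrac13x^3\log(1/x)+\tfrac{11}{18}x^3,\qquad 0<x\le1 .$$

This function is not subanalytic.

Knowing only that $G$ is a polynomial in subanalytic functions and their logarithms would not suffice for Theorem 3(a). Consider

$$H(x,y)=x^4(1+y\log x)^2+x^8,$$

which extends to a nonnegative $C^2$ function on $[0,1]^2$. With $T=\log(1/x)$ and $y=(1-w)/T$,

$$\partial_xH=x^3(4w^2+2wy+8x^4),\qquad \partial_yH=-2x^4wT .$$

For small $x$, the first derivative changes sign as $w$ goes from $-8Tx^4$ to $0$. At a zero in this interval, $x^8\le H\le2x^8$ and $\|\nabla H\|\le16T^2x^8$. Thus no inequality $\|\nabla H\|\ge cH^{1-\theta}$ with $\theta>0$ holds near the origin.

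Subanalyticity also cannot be replaced by infinite differentiability in Theorem 3(a). For the constraint $e^{-1/x^2}=0$ on $[-1,1]$, with the function extended by zero at the origin, the conclusion of Lemma 2 fails for every $\theta$.

## 6. Conclusion

Exactness of the penalty function (1) for all continuously differentiable objectives is equivalent to a Łojasiewicz gradient inequality for the constraint violation. We have proved this inequality for subanalytic constraints with index sets of any dimension. For large $\alpha/\beta$, this removes all three regularity assumptions of [17] for such problems, while the boundedness of the penalty values is still required. We have also found the optimal ratio $\alpha/\beta$ for convex polynomial constraints on intervals and for Mangasarian–Fromovitz constraints on convex index sets. We do not claim that the nonconvex bound in Theorem 3(b) is sharp, and our argument gives no explicit threshold for degenerate problems with multidimensional index sets.
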